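# Limits of 0-1 semidefinite formulations of the traveling salesman problem in the edge variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider relaxations of the metric traveling salesman problem on $n$ cities given by an $m\times m$ linear matrix inequality in the edge variables alone, valid for all tours and independent of the costs. We show that every such relaxation has integrality gap $\Omega(n/\log^2(mn))$. After $t$ rounds of semidefinite lift-and-project the gap is still $\Omega(n/(\log m+(t+1)\log n)^2)$. For polynomial $m$ the first bound is optimal up to a factor $O(\log^2 n)$. We also construct formulations of subexponential order with sublinear gap.

## 1 Introduction

This paper studies how tight a pure 0-1 semidefinite formulation of the traveling salesman problem (TSP) can be. The formulations have the form

$$
\begin{array}{ll}
\text{minimize} & c^Tx,\\
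\text{subject to} & F(x)=F_0+\sum_{e\in E}x_eF_e\succeq0,\\
& x(\delta(v))=2,\quad v\in V,\\
& x\in\{0,1\}^E,
\end{array}\tag{1}
$$

where $(V,E)$ is the complete graph on $n\ge4$ cities and $F_0,F_e$ are real symmetric $m\times m$ matrices that do not depend on $c$. Here $\delta(U)$ is the set of edges with exactly one end in $U$, and $x(B)=\sum_{e\in B}x_e$. We call $m$ the *order* of the linear matrix inequality (LMI) $F(x)\succeq0$. Any finite system of linear, convex quadratic and semidefinite constraints on $x$ can be written as one block diagonal LMI.

Iyengar and Çezik [11] extended the lift-and-project method of Balas, Ceria and Cornuéjols [1] to mixed 0-1 semidefinite programs. They tested it on the formulation of Cvetković, Čangalović and Kovačević-Vujčić [2], which is (1) with the LMI

$$
\mathcal L(x)\succeq h_n\big(I-\tfrac1n\mathbf 1\mathbf 1^T\big),\qquad h_n=2-2\cos(2\pi/n),\tag{2}
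$$

where $\mathcal L(x)$ is the Laplacian with edge weights $x$. Their cuts made little progress on the benchmark instances. They identify the large initial gap as an obstacle and mention that tighter semidefinite formulations exist. This raises the question of how much a better LMI can achieve.

There is reason to hope for a great deal. Kaibel and Weltge [12] proved that a *linear* formulation in the edge variables needs $2^{\Omega(n)}$ inequalities, whereas (2) eliminates all subtours with one LMI of order $n$. We show, however, that no LMI of polynomial order in these variables gives a good bound. The results, all for metric costs, are the following.

(a) Every LMI of order $m$ in the edge variables that is valid for all tours has integrality gap $\Omega(n/\log^2(mn))$. In particular, a bounded gap requires order $2^{\Omega(\sqrt n)}$.

(b) For every such LMI, the gap after $t$ rounds of the Lovász–Schrijver semidefinite operator is $\Omega(n/(\log m+(t+1)\log n)^2)$. This limits the cutting plane algorithm of [11], whichever formulation (1) it starts from.

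(c) The gap of (2) is $\Theta(n^2)$, and a formulation of order less than $n^2$ has gap $O(n)$. Thus (2) can be improved by a factor of order $n$, and within polynomial order by at most a further $O(\log^2n)$. For every integer $r$ with $6\log_2n\le r\le n$, we construct a formulation of order $n^{O(r)}$ with gap $O(n/r)$.

The closest earlier results concern particular relaxations. Goemans and Rendl [8] showed that the subtour constraints imply (2). Gutekunst and Williamson [9] proved a gap of $\Omega(n)$ for (2) and for a stronger relaxation. In [10] they proved unbounded gaps for several more, including relaxations with auxiliary variables, which we do not cover. We use cut metrics as costs, as in [9], but assume nothing about the structure or symmetry of the LMI.

General lower bounds on the order of an LMI are known for exact descriptions of certain convex sets [14, 18] and, by counting, for hyperbolicity cones [17]. Lower bounds for semidefinite extended formulations [13, 15] cannot give (a), because the subtour polytope has gap at most $3/2$ and has a linear extended formulation of polynomial size (see [23]). To our knowledge, no unbounded gap was previously known for the class of all LMIs of polynomial order in the edge variables.

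Section 2 reduces the problem to finding a small cut. Section 3 proves a theorem on random perturbations of an LMI, and Section 4 deduces (a) and (b) from it. Section 5 contains the constructions in (c).

## 2 Relaxations and their liftings

Let $K^\circ$ be the set of incidence vectors of tours. A *relaxation of order $m$* is a set

$$
K=\{x\in[0,1]^E:\ x(\delta(v))=2\ \ (v\in V),\ \ F(x)\succeq0\}\supseteq K^\circ,
$$

where $F$ has order $m$. It is a *formulation* if its only 0-1 points are tours. We write $[k]=\{1,\dots,k\}$.

### 2.1 Integrality gap

A cost vector $c\ge0$ is *metric* if it satisfies the triangle inequality. For $K^\circ\subseteq Z\subseteq[0,1]^E$ define

$$
\operatorname{gap}(Z)=\sup_c\frac{\min_{x\in K^\circ}c^Tx}{\inf_{x\in Z}c^Tx},\qquad
\mu(Z)=\inf\{x(\delta(U)):x\in Z,\ \emptyset\ne U\subsetneq V\}.
$$

The supremum is over metric costs with a positive numerator, and division by zero gives $\infty$.

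**Lemma 1** *We have $2/\mu(Z)\le\operatorname{gap}(Z)\le3/\mu(Z)$.*

**Proof:** The incidence vector of $\delta(U)$ is a metric cost, called a cut metric, with optimal tour value $2$. This gives the first inequality.

For the second we use a known result: if $c$ is metric and $y\ge0$ satisfies $y(\delta(U))\ge2$ for all $\emptyset\ne U\subsetneq V$, then some tour costs at most $\frac32c^Ty$. This is Wolsey's bound [22], with the degree equations removed by [7]. Apply it to $y=2x/\mu(Z)$ for $x\in Z$. ∎

### 2.2 Liftings

Let $Z\subseteq[0,1]^E$ be convex and let $\tilde Z=\{\lambda(1,z):\lambda\ge0,\ z\in Z\}$. The Lovász–Schrijver set $N_+(Z)$ [16] consists of those $x$ for which there is a matrix $Y\succeq0$, indexed by $\{0\}\cup E$, whose columns satisfy

$$
Y_0=\operatorname{diag}(Y)=(1,x),\qquad Y_e\in\tilde Z,\quad Y_0-Y_e\in\tilde Z\quad(e\in E).
$$

The operator $N_+$ is monotone. We write $N_+^t$ for its $t$-fold iterate, with $N_+^0(Z)=Z$.

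The set $N_+(Z)$ is contained in each projection $P_e(Z)=\operatorname{conv}(Z\cap\{x:x_e\in\{0,1\}\})$. It is also contained in the semidefinite liftings with respect to a subset of the variables that are considered in [11]. It therefore suffices to prove lower bounds for $N_+$.

Call a random vector $\xi\in\{0,1\}^E$ *$t$-consistent with $K$* if $\mathbb E[\xi\mid\xi_B=\beta]\in K$ whenever $B\subseteq E$, $|B|\le t$ and $\mathbb P(\xi_B=\beta)>0$. The next lemma is standard.

**Lemma 2** *If $\xi$ is $t$-consistent with $K$, then $\mathbb E\xi\in N_+^t(K)$.*

**Proof:** The case $t=0$ is the definition. For $t\ge1$, take $Y=\mathbb E[(1,\xi)(1,\xi)^T]$. The vectors $Y_e$ and $Y_0-Y_e$ are either zero or positive multiples of $(1,\mathbb E[\xi\mid\xi_e=1])$ and $(1,\mathbb E[\xi\mid\xi_e=0])$. These conditional distributions are $(t-1)$-consistent, so the result follows by induction. ∎

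## 3 Random perturbations of an LMI

Consider $k$ groups of $L$ directions each. Suppose that an LMI survives, with some room to spare, a full step along one direction from each of any $k-1$ groups. We show that if its order is small, it typically survives an almost full step in all $k$ groups.

**Theorem 1** *Let $k\ge2$ and $L\ge288k$ be integers, and let $\varepsilon=288/L$. Let $W$ and $A_{ij}$, $i\in[k]$, $j\in[L]$, be symmetric $m\times m$ matrices. Suppose that*

$$
W-\sum_{i\in S}A_{ij_i}+\frac13\sum_{i\notin S}\sum_{j=1}^L\sigma_{ij}A_{ij}\succeq0\tag{3}
$$

*for every $S\subsetneq[k]$, all indices $j_i\in[L]$ and all signs $\sigma_{ij}\in\{-1,1\}$. If $j_1,\dots,j_k$ are independent and uniform on $[L]$, then*

$$
\mathbb P\Big(W-(1-\varepsilon)\sum_{i=1}^kA_{ij_i}\not\succeq0\Big)\le mL\,2^{-k}.
$$

The proof builds an approximate inverse of the full matrix from the inverses associated with proper subsets $S$. The identity (7) that does this is a form of the Weinberg–van Winter equation of many-body scattering theory [20, 21]. Our task is to show that its remainder is exponentially small. Below, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm.

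**Proof:** *Step 1. Normalization.* Averaging (3) over signs, with $S=\emptyset$, gives $W\pm\frac13A_{ij}\succeq0$. Hence $W\succeq0$, and every $A_{ij}$ vanishes on the kernel of $W$. The case $W=0$ is trivial. Otherwise, restrict to the range of $W$ and apply a congruence, so that $W=I$ and the order is at most $m$. The same averaging now gives

$$
\Big\|\sum_{i\in S}A_{ij_i}\Big\|\le3\qquad\text{for all }S\subseteq[k].\tag{4}
$$

Fix $\theta\in[\frac13,1-\varepsilon]$, and put

$$
X_i=\theta A_{ij_i},\qquad W_S=I-\sum_{i\in S}X_i.
$$

Let $S\subsetneq[k]$. Averaging (3) over all signs gives $\sum_{i\in S}A_{ij_i}\preceq I$. Together with (4), this yields

$$
\varepsilon I\preceq W_S\preceq4I.\tag{5}
$$

Next, take $\theta$ times (3). Add $1-\theta$ times the instance of (3) for the empty set, averaged over the signs $\sigma_{ij}$ with $i\in S$. The result is

$$
W_S+\frac13\sum_{i\notin S}\sum_j\sigma_{ij}A_{ij}\succeq0.
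$$

This holds for both $\sigma$ and $-\sigma$, so $\sum_{i\notin S}\sum_j\sigma_{ij}W_S^{-1/2}A_{ij}W_S^{-1/2}$ has norm at most $3$. Square this matrix and average over the signs. The cross terms vanish, and we obtain $\sum_{i\notin S}\sum_jA_{ij}W_S^{-1}A_{ij}\preceq9W_S$. Therefore

$$
\mathbb E\Big[\sum_{i\notin S}X_iW_S^{-1}X_i\ \Big|\ (j_i)_{i\in S}\Big]\preceq\frac9LW_S.\tag{6}
$$

*Step 2. An approximate inverse.* For $S\subsetneq[k]$, define recursively

$$
T_\emptyset=I,\qquad T_S=\Big(\sum_{i\in S}T_{S\setminus i}X_i\Big)W_S^{-1}\quad(S\ne\emptyset).
$$

The matrix $T_S$ depends only on $(j_i)_{i\in S}$. Let $Q_\ell=\sum_{|S|=\ell}T_SW_S$ for $0\le\ell\le k-1$. Since $W_{[k]}=W_S-\sum_{i\notin S}X_i$, for $\ell\le k-2$ we have

$$
\sum_{|S|=\ell}T_SW_{[k]}=Q_\ell-\sum_{|S|=\ell}\sum_{i\notin S}T_SX_i=Q_\ell-Q_{\ell+1}.
$$

Summing over $\ell$ and using $Q_0=I$ gives

$$
I=DW_{[k]}+Q,\qquad\text{where}\quad D=\sum_{|S|\le k-2}T_S,\quad Q=Q_{k-1}.\tag{7}
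$$

*Step 3. Decay of the remainder.* Let $a_\ell=\sum_{|S|=\ell}\mathbb E\|T_SW_S^{1/2}\|_F^2$, so that $a_0\le m$. For $\emptyset\ne S\subsetneq[k]$, write

$$
T_SW_S^{1/2}=\sum_{i\in S}\big(T_{S\setminus i}X_iW_{S\setminus i}^{-1/2}\big)\big(W_{S\setminus i}^{1/2}W_S^{-1/2}\big),
$$

and regard the right side as a block row times a block column. By (5) and $k\le1/\varepsilon$,

$$
\sum_{i\in S}W_{S\setminus i}=(|S|-1)W_S+I\preceq\frac2\varepsilon W_S.
$$

Thus the block column has squared operator norm at most $2/\varepsilon$, and

$$
\|T_SW_S^{1/2}\|_F^2\le\frac2\varepsilon\sum_{i\in S}\big\|T_{S\setminus i}X_iW_{S\setminus i}^{-1/2}\big\|_F^2.
$$

Sum over $|S|=\ell+1\le k-1$, substitute $R=S\setminus i$, and apply (6) conditionally on $(j_i)_{i\in R}$. We get

$$
a_{\ell+1}\le\frac2\varepsilon\sum_{|R|=\ell}\mathbb E\operatorname{Tr}\Big(T_R\Big(\sum_{i\notin R}X_iW_R^{-1}X_i\Big)T_R^T\Big)
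\le\frac{18}{\varepsilon L}\,a_\ell=\frac{a_\ell}{16}.
$$

Hence $a_\ell\le m16^{-\ell}$. The sums defining $D$ and $Q$ have at most $2^k$ and $k$ terms respectively. The Cauchy–Schwarz inequality and (5) now give

$$
\mathbb E\|D\|^2\le\frac{2^k}\varepsilon\sum_\ell a_\ell\le\frac{2^{k+1}m}\varepsilon,\qquad
\mathbb E\|Q\|^2\le4k\,a_{k-1}\le64km\,16^{-k}.\tag{8}
$$

*Step 4. Varying $\theta$.* Fix a set $G\subseteq[\frac13,1-\varepsilon]$ of at most $4^k$ points such that every point of this interval is within $4^{-k}$ of $G$. Let $\lambda$ be the largest eigenvalue of $\sum_iA_{ij_i}$, with unit eigenvector $v$.

Suppose that the event in the theorem occurs. By (4), $1/\lambda\in[\frac13,1-\varepsilon)$. For some $\theta\in G$ we therefore have $\|W_{[k]}v\|=|1-\theta\lambda|\le3\cdot4^{-k}$. Applying (7) to $v$ gives $1\le3\cdot4^{-k}\|D\|+\|Q\|$, and so

$$
1\le18\cdot16^{-k}\|D\|^2+2\|Q\|^2.
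$$

By (8), Markov's inequality and a union bound over $G$, the probability of the event is at most

$$
\frac{36m}{\varepsilon}2^{-k}+128km\,4^{-k}\le\frac{164m}\varepsilon2^{-k}\le mL\,2^{-k}.\qquad∎
$$

## 4 Lower bound for the traveling salesman problem

We apply Theorem 1 to a network of $k$ parallel chains. A step along direction $(i,j)$ breaks chain $i$ at position $j$, and the network stays connected until all the chains are broken.

### 4.1 A family of 2-factors

A *link* consists of three left cities $a_1,a_2,a_3$ and three right cities $b_1,b_2,b_3$. It has four *states*, each a pair of paths covering these six cities.

| State | Paths | Edges between left and right |
|---|---|---|
| $q_0$ | $a_1a_2a_3$ and $b_1b_2b_3$ | 0 |
| $q_1$ | $a_1b_1$ and $a_3a_2b_2b_3$ | 2 |
| $q_2$ | $a_1a_2b_3$ and $a_3b_2b_1$ | 2 |
| $q_3$ | $a_1b_1$ and $a_3b_2a_2b_3$ | 4 |

The state $q_0$ is *open* and the others are *closed*. A closed state connects $\{a_1,a_3\}$ to $\{b_1,b_3\}$, and $q_1,q_2$ do so with opposite pairings. Straight and crossed strands are also the basis of the construction in [12].

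Identify states with their incidence vectors. From the table, $q_0+q_3=q_1+q_2$. Put

$$
\hat q=\tfrac12(q_1+q_2),\qquad\bar q=\tfrac14q_1+\tfrac14q_2+\tfrac12q_3,\qquad d=\bar q-q_0.
$$

Then

$$
\bar q-d=q_0,\qquad\bar q-\tfrac13d=\hat q,\qquad\bar q+\tfrac13d=q_3.\tag{9}
$$

A *chain* is a sequence of $L+2$ disjoint links. Fixed edges join the cities $b_1,b_3$ of each link to the cities $a_1,a_3$, respectively, of the next. The first $L$ links are *ordinary* and the last two are *adjusting*. The left terminals of the chain are $a_1,a_3$ in its first link. Its right terminals are $b_1,b_3$ in its last link.

Suppose that $k\ge2$ and $n\ge6k(L+2)$, and take $k$ disjoint chains. For each $i$ modulo $k$, add a fixed edge from the left terminal $a_3$ of chain $i$ to the left terminal $a_1$ of chain $i+1$. Join the right terminals in the same way. Use the remaining cities to subdivide one of the fixed edges between left terminals.

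Every assignment of states now gives a 2-factor on $V$. Its incidence vector is the sum of the fixed edges and the states. We write $d_{ij}\in\mathbb R^E$ for the vector $d$ in link $j$ of chain $i$.

**Lemma 3** *Assign states so that each chain has at most one open link. Suppose that the set $\Gamma$ of chains without an open link is nonempty.*

*(a) If $|\Gamma|=1$, the 2-factor is a tour.*

*(b) Replacing the states of both adjusting links by $\hat q$, in every chain of $\Gamma$, gives a point of $\operatorname{conv}(K^\circ)$.*

**Proof:** A chain with one open link is covered by two paths, one joining its left terminals and one joining its right terminals. A chain in $\Gamma$ is covered by two paths from left to right. Represent each such path by a single edge between terminals.

Start with all chains represented by a left edge and a right edge. This gives exactly two cycles. Convert the chains of $\Gamma$ to left-to-right pairings, one at a time. The first conversion merges the two cycles, whichever pairing is used. This proves (a).

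In each later conversion, deleting the left and right edges from the single cycle leaves two paths. Of the three pairings of their four ends, only one produces two cycles. Thus one of the two left-to-right pairings preserves a single cycle. We obtain a pairing for each chain of $\Gamma$ such that the result is a tour.

Changing an adjusting link from $q_1$ to $q_2$ changes the pairing of its chain. The required pairing is therefore realized either by both $(q_1,q_1)$ and $(q_2,q_2)$, or by both $(q_1,q_2)$ and $(q_2,q_1)$. In either case the average is $(\hat q,\hat q)$. This proves (b). ∎

### 4.2 The integrality gap

**Theorem 2** *Let $K$ be a relaxation of order $m$ on $n\ge4$ cities, let $t\ge0$ be an integer, and put*

$$
k=\lceil\log_2m+(3t+1)\log_2n\rceil.
$$

*Then there are $x\in N_+^t(K)$ and $\emptyset\ne U\subsetneq V$ with $x(\delta(U))\le6048k^2/n$. Consequently,*

$$
\operatorname{gap}(N_+^t(K))\ge\frac n{3024\,k^2}.
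$$

**Proof:** If $n<3024k^2$, take any tour and let $U$ be a single city. Otherwise put $L=\lfloor n/(6k)\rfloor-2$ and $\varepsilon=288/L$. Then $L\ge n/(7k)\ge288k$ and $k-t\ge2$. Construct the $k$ chains of Section 4.1.

*Step 1. Choice of the cut.* Let $z^0$ be the point with every ordinary link at $\bar q$ and every adjusting link at $\hat q$. A *base point* is any point obtained from $z^0$ as follows. Choose a set $R$ of at most $t$ chains, open one ordinary link in each of them, and set at most $t$ further links of these chains to closed states.

A base point determines its set $R$. There are at most $n/6$ links, and at most $2t$ of them are altered. Hence there are at most $(1+4n/6)^{2t}\le n^{2t}$ base points.

Fix a base point $z$. For $S\subsetneq[k]\setminus R$, any indices $j_i\in[L]$ and any signs, consider

$$
z-\sum_{i\in S}d_{ij_i}+\frac13\sum_{i\notin R\cup S}\sum_{j=1}^L\sigma_{ij}d_{ij}.
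$$

By (9), each chain in $R\cup S$ has one open link, and all other links are averages of closed states. In the nonempty set of remaining chains, the adjusting links are at $\hat q$. The point is therefore a convex combination of points covered by Lemma 3(b), and it satisfies the LMI.

It follows that $W=F(z)$ and $A_{ij}=\sum_e(d_{ij})_eF_e$, for $i\notin R$, satisfy (3) with $k-|R|$ groups. In particular, $F(z)\succeq0$. Choose $j_1,\dots,j_k$ independently and uniformly from $[L]$. By Theorem 1, the condition

$$
F\Big(z-(1-\varepsilon)\sum_{i\notin R}d_{ij_i}\Big)\succeq0\tag{10}
$$

fails with probability at most $mL2^{t-k}$. Since $L<n$, our choice of $k$ gives $n^{2t}mL2^{t-k}<1$. We may thus fix $j_1,\dots,j_k$ so that (10) holds for all base points simultaneously.

Let $U$ consist of the left cities of the links $(i,j_i)$, all cities in earlier links of their chains, and the subdividing cities.

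*Step 2. A random 2-factor.* Independently give each ordinary link a preliminary state $q_1,q_2,q_3$ with probabilities $\frac14,\frac14,\frac12$. Give each adjusting link an independent preliminary state $q_1$ or $q_2$, with equal probabilities. Independently choose $J\in\{0,1,\dots,k\}$ with $\mathbb P(J=i)=\varepsilon$ for $i\ge1$, which is possible because $k\varepsilon\le1$. Finally, change link $(i,j_i)$ to $q_0$ for every $i\ne J$.

Let $\xi$ be the resulting incidence vector and let $x=\mathbb E\xi$. Only link $(J,j_J)$, when $J\ge1$, contributes edges to $\delta(U)$, and it contributes three on average. Thus

$$
x(\delta(U))=3k\varepsilon=864k/L\le6048k^2/n.
$$

*Step 3. Consistency.* Let $B\subseteq E$ with $|B|\le t$. Let $\mathcal B$ be the set of links that contain both ends of some edge of $B$, and let $R$ be the set of chains containing these links. Then $|R|\le|\mathcal B|\le t$. Put $J'=J$ if $J\in R$, and $J'=0$ otherwise.

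The vector $\xi_B$ is determined by $J'$ and the preliminary states of the links in $\mathcal B$. Since $K$ is convex, it suffices to show that the conditional mean of $\xi$ given these data lies in $K$. The bounds and degree equations hold automatically.

If $J'\ne0$, then $\xi$ is a tour by Lemma 3(a), and there is nothing more to prove. If $J'=0$, the conditional mean is

$$
z-(1-\varepsilon')\sum_{i\notin R}d_{ij_i},\qquad\varepsilon'=\frac\varepsilon{1-|R|\varepsilon}\in[\varepsilon,1],
$$

for a base point $z$ with chain set $R$. This point lies on the segment between $z$ and the point in (10), so it satisfies the LMI.

Hence $\xi$ is $t$-consistent with $K$. Lemmas 1 and 2 complete the proof. ∎

**Remark 1** By $t$-consistency, the moments of $\xi$ also satisfy the Sherali–Adams lifting [19] in which every constraint, including the LMI, is multiplied by up to $t$ factors $x_e$ or $1-x_e$. Theorem 2 therefore holds for that lifting too.

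### 4.3 Consequences for the cutting plane algorithm

**Corollary 1** *A relaxation of order $n^{O(1)}$ has gap $\Omega(n/\log^2n)$. A relaxation with gap at most $\gamma$ has order at least $2^{\sqrt{n/(3024\gamma)}}/(2n)$.*

**Proof:** Take $t=0$ in Theorem 2 and use $k\le\log_2(2mn)$. ∎

The cuts in [11] are chosen with knowledge of the objective. The next result allows this.

**Corollary 2** *Let $K$, $t$ and $k$ be as in Theorem 2. There is a metric cost with optimal tour value $2$ for which the following holds. If $K^1=K$ and each $K^{i+1}$ is obtained from $K^i$ by adding any number of linear inequalities valid for $N_+(K^i)$, then the minimum cost over $K^{t+1}$ is at most $6048k^2/n$.*

**Proof:** By monotonicity and induction, $K^{t+1}\supseteq N_+^t(K)$. Use the cut metric of the set $U$ in Theorem 2. ∎

This covers the cuts generated from $P_e$ or from the semidefinite liftings. Starting from any formulation (1) of polynomial order, an algorithm using these cuts needs $\Omega(\sqrt n/\log n)$ rounds in the worst case to reach a fixed fraction of the optimal value.

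**Remark 2** Corollary 1 also holds for LMIs in the arc variables that are valid for all directed tours, such as the directed algebraic connectivity constraint of [3]. Set both arc variables of each edge $e$ equal to $x_e/2$. An undirected tour then becomes the average of its two orientations, so we obtain a relaxation of the same order.

## 5 Tighter formulations

A disconnected 2-factor has a cut of value zero. Hence every relaxation with $\mu(K)>0$ is a formulation, and this applies to all the relaxations below.

### 5.1 Formulations of polynomial order

Both parts of the next lemma are elementary. The constraints in part (b) are the usual semidefinite form of a bound on effective resistance (see [5]).

**Lemma 4** *Let $n\ge6$ and $V=[n]$.*

*(a) The relaxation defined by (2) has gap $\Theta(n^2)$.*

*(b) The $n-1$ LMIs*

$$
f^T\mathcal L(x)f\ge\frac4n(f_1-f_v)^2\quad\text{for all }f\in\mathbb R^V,\qquad v=2,\dots,n,
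$$

*define a formulation of order $n(n-1)$ with gap at most $3n/4$.*

**Proof:** (a) Testing (2) on the indicator of $U$ gives $x(\delta(U))\ge h_n|U|(n-|U|)/n\ge h_n/2$.

Conversely, let $|U|=3$. Give weight $\beta=h_n/n$ to the edges of $\delta(U)$, weight $\alpha=1-(n-3)\beta/2$ to the edges inside $U$, and weight $\alpha'=(2-3\beta)/(n-4)$ to the rest. The degree equations hold, and the weights lie in $[0,1]$ because $h_n\le1$. On $\mathbf 1^\perp$, the eigenvalues of the Laplacian are $n\beta=h_n$, $2+\alpha$ and $2+\alpha'$. The point is therefore feasible, and its cut value is at most $3h_n$. Since $h_n=\Theta(n^{-2})$, Lemma 1 gives the result.

(b) A tour consists of two paths from $1$ to $v$, of lengths $\ell$ and $n-\ell$. The Cauchy–Schwarz inequality on each path gives

$$
f^T\mathcal L(x)f\ge\Big(\frac1\ell+\frac1{n-\ell}\Big)(f_1-f_v)^2\ge\frac4n(f_1-f_v)^2.
$$

Thus the LMIs are valid. Testing them on indicators of sets gives $\mu(K)\ge4/n$, and Lemma 1 applies. ∎

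### 5.2 Formulations of higher order

The LMI (2) bounds the spectral gap of a random walk. We obtain tighter LMIs from a system of many particles, which move along edges and are created and destroyed in pairs. On a tour, these particles are the domain walls of Glauber's dynamics for the Ising chain [6].

Fix $p\in(0,\frac12)$ and a root $s\in V$. Let $\mathcal W$ be the family of subsets of $V$ of even size. Define a distribution $\pi$ on $\mathcal W$ by including each city other than $s$ independently with probability $p$, and then including $s$ if this is needed to make the size even. For $e\in E$ and $f:\mathcal W\to\mathbb R$, put

$$
\mathcal E_e(f)=\sum_{\{\omega,\omega'\}:\ \omega'=\omega\triangle e}
\frac{\pi(\omega)\pi(\omega')}{\pi(\omega)+\pi(\omega')}\,\big(f(\omega)-f(\omega')\big)^2.
$$

The unordered pairs in this sum partition $\mathcal W$. The weight of a pair is at most the probability of either member.

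The following estimate is classical for the Ising chain. We include its proof by Dobrushin's contraction argument [4].

**Lemma 5** *If $x\in K^\circ$, then every $f:\mathcal W\to\mathbb R$ satisfies*

$$
\sum_{e\in E}x_e\mathcal E_e(f)\ge2p^2\operatorname{Var}_\pi(f).\tag{11}
$$

**Proof:** List the edges of the tour as $e_1,\dots,e_n$, starting and ending at $s$. Assign a spin $\sigma_i\in\{-1,1\}$ to $e_i$, and let $\omega(\sigma)$ be the set of cities whose two tour edges have different spins. This map is two-to-one onto $\mathcal W$. Flipping $\sigma_i$ replaces $\omega$ by $\omega\triangle e_i$.

Give $\sigma$ the probability $\pi(\omega(\sigma))/2$. Then $\sigma_1$ is uniform, and each later spin differs from its predecessor independently with probability $p$. Let $\Pi_i$ be conditional expectation given all spins except $\sigma_i$. For $g(\sigma)=f(\omega(\sigma))$ we have $\mathcal E_{e_i}(f)=\mathbb E[g\,(I-\Pi_i)g]$. It therefore suffices to show that the self-adjoint operator $\Pi=\sum_i\Pi_i$ has no eigenvalue above $n-2p^2$ with a nonconstant eigenfunction.

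For any function $g$ of the spins, let $\Delta_j(g)$ be the largest absolute change in $g$ caused by flipping $\sigma_j$. For $j\ne i$, let $\kappa_{ij}$ be the largest change that this flip causes in the conditional probability of $\sigma_i=1$. Then

$$
\Delta_i(\Pi_ig)=0,\qquad\Delta_j(\Pi_ig)\le\Delta_j(g)+\kappa_{ij}\Delta_i(g)\quad(j\ne i).
$$

For $1<i<n$, the conditional probability is $\rho$, $\frac12$ or $1-\rho$ according as zero, one or two neighboring spins equal $1$. Here $\rho=p^2/(p^2+(1-p)^2)\ge p^2$, so $\sum_j\kappa_{ij}=1-2\rho\le1-2p^2$. For $i\in\{1,n\}$ the sum is $1-2p\le1-2p^2$. Consequently,

$$
\sum_j\Delta_j(\Pi g)\le(n-2p^2)\sum_j\Delta_j(g).
$$

Applying this to a nonconstant eigenfunction proves the claim. ∎

**Theorem 3** *For every integer $r$ with $6\log_2n\le r\le n$, there is a formulation of order at most $n(3n/r)^r$ with gap at most $72n/r$.*

**Proof:** Put $p=r/(6n)$. For each root $s$, impose (11) on all functions that vanish whenever $|\omega\setminus\{s\}|>r$. This is an LMI in $x$ of order $\sum_{i\le r}\binom{n-1}i\le(3n/r)^r$. By Lemma 5, these $n$ LMIs define a relaxation $K$.

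Let $x\in K$ and consider a cut $\delta(U)$. We may assume that $|U|\ge n/2$. Choose a root $s\notin U$. Let $g$ be the indicator that $|\omega\cap U|$ is odd. Let $f$ equal $g$ when $|\omega\setminus\{s\}|\le r$, and zero otherwise. The truncated sets have total probability

$$
\tau\le\binom nrp^r\le(3np/r)^r=2^{-r}\le n^{-6}.
$$

If $e\notin\delta(U)$, then $\mathcal E_e(g)=0$. If $e\in\delta(U)$, each pair $\{\omega,\omega\triangle e\}$ has one member containing the end of $e$ in $U$, so $\mathcal E_e(g)\le p$. The pairs containing a truncated set have total weight at most $\tau$, so $\mathcal E_e(f)\le\mathcal E_e(g)+\tau$. Since $x(E)=n$,

$$
\sum_ex_e\mathcal E_e(f)\le p\,x(\delta(U))+n^{-5}.
$$

On the other hand, $\mathbb Eg=\frac12(1-(1-2p)^{|U|})$ and $(1-2p)^{|U|}\le\exp(-r/6)\le1/n$. Thus $\frac14\le\mathbb Ef\le\frac12$, and $\operatorname{Var}_\pi(f)\ge\frac3{16}$ because $f$ is 0-1 valued. From (11) and $p\ge1/n$,

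$$
p\,x(\delta(U))\ge\tfrac38p^2-n^{-5}\ge\tfrac14p^2.
$$

Hence $\mu(K)\ge r/(24n)$, and Lemma 1 completes the proof. ∎

### 5.3 Comments on the bounds

For polynomial order, Corollary 1 and Lemma 4(b) determine the best gap up to a factor $O(\log^2n)$. For larger orders the bounds are further apart. Fix $0<\alpha<1$, and let $m$ be the least order of a formulation with gap at most $n^{1-\alpha}$. Theorems 2 and 3 give

$$
\Omega(n^{\alpha/2})\le\log m\le O(n^\alpha\log n).
$$

We have not determined the correct exponent. In particular, we do not know whether order $2^{o(n)}$ permits a bounded gap. By Theorem 3 it permits a gap that grows arbitrarily slowly, whereas a linear relaxation with any finite gap needs $2^{\Omega(n)}$ inequalities [12].

The lower bounds are worst-case and asymptotic, and their constants are too large to say anything about the instances tested in [11]. The restriction to edge variables is essential, since polynomially many auxiliary variables suffice to express the subtour constraints. We leave open how few auxiliary variables an LMI of polynomial order needs in order to have a bounded gap.
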